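# Exact folk theorems for evidential cooperation in large worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Dependency equilibria* (Spohn 2007) describe agents who treat their own actions as evidence about the actions of others. Treutlein (2023) uses them to model evidential cooperation in large worlds and proves a folk theorem: a strategy profile is a dependency equilibrium if a single fallback profile deters all types of agents at once.

I replace this sufficient condition by an exact one. In Treutlein's Bayesian bargaining model, which has finitely many types, compact convex action sets and linear utilities, a joint distribution is a dependency equilibrium if and only if each type is indifferent among the actions it uses and receives at least its maximin payoff. For pure profiles, the same holds for all continuous, jointly quasiconvex utilities. I derive this from a dual characterization that applies to every game with finitely many agents, compact metric action sets and continuous utilities.

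Finally, I extend the equilibrium concept to coalitions. If the action sets of such a game are connected, one system of beliefs can deter all coalitions from leaving a pure profile exactly when the profile lies in the α-core. Every game in Treutlein's bargaining model has a Pareto optimal equilibrium of this kind in which no coalition expects threats from outsiders.

## 1 Introduction

*Evidential cooperation in large worlds* (ECL) is the proposal that agents who never interact can still have reason to help each other (Oesterheld 2017). Suppose that distant civilizations have different values but reason alike. If one of them adopts a compromise, it learns that the others probably do so too, and this can make the compromise its best option.

Treutlein (2023) asks which compromises can be supported by such beliefs. His folk theorem (Theorem 51, with a version for finite Bayesian games in Theorem 38) generalizes one of Spohn (2007). Writing $U_t$ for the expected utility of type $t$, it says that a profile $z$ is a dependency equilibrium if there is a profile $\beta$ with

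$$U_t(z)\ \ge\ \max_{a}U_t(a,\beta_{-t})\qquad\text{for every type }t. \tag{1}$$

The same $\beta$ has to deter everyone. This is restrictive: in one of Treutlein's own examples, no coalitionally stable outcome satisfies (1).

One would like to deter each type with a different response. However, all conditional beliefs have to come from one joint distribution. If a deviation by type 1 is evidence that type 2 retaliates, then retaliating is itself an option for type 2, and the same distribution has to make it unattractive. Sometimes these requirements cannot be met together. In this report, I determine when they can.

### 1.1 Summary

All results assume finitely many agents, compact metric action sets and continuous utilities.

#### 1.1.1 A characterization of dependency equilibria

A distribution is a dependency equilibrium if and only if every agent is indifferent among the actions it uses and the payoff vector has no *obstruction* (Theorem 6). An obstruction is a weighting of actions under which the agents who take weighted actions always gain on average. The result also gives a necessary and sufficient condition for pure profiles in Treutlein's finite Bayesian games (Corollary 7).

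#### 1.1.2 The exact folk theorem

My main result is that, for convex action sets and jointly quasiconvex utilities, a profile $z$ is a dependency equilibrium if and only if

$$U_t(z)\ \ge\ m_t:=\max_{x_t}\min_{x_{-t}}U_t(x)\qquad\text{for every }t \tag{2}$$

(Theorem 8). In the Bayesian bargaining model, I obtain all dependency equilibria, including the mixed ones. Their payoffs are exactly the feasible vectors above $m$ (Corollary 9). With two types, (1) and (2) agree in that model. With three, (1) may admit one profile while (2) admits a set with nonempty interior.

#### 1.1.3 Coalitional stability

I define *strong* dependency equilibria, in which no joint deviation is good news for every member of a coalition. For connected action sets, these are exactly the profiles in the α-core (Theorem 14). Neither convexity nor separability is needed. The theorem also allows the expected responses of outsiders to be restricted to connected subsets. Excluding threats in this way yields the core that Treutlein introduces by a separate, cooperative argument (Corollary 16).

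### 1.2 Outline

- Section 2 lists the standing assumptions.
- Section 3 gives an example, sets up the model and characterizes dependency equilibria.
- Section 4 proves the exact folk theorem and tests its hypotheses.
- Section 5 treats coalitions, and Section 6 concludes.
- The two longer proofs are in Appendices A and B.

### 1.3 Related work

Apart from Treutlein (2023), the work on dependency equilibria that I know of concerns finite games. Portakal and Sturmfels (2022) study totally mixed equilibria. Portakal and Windisch (2024) study the boundary under modified definitions.

The closest recent paper is El Saliby, Jahn, Neuhaus and Pultar (2026). They use a description by lexicographic probabilities, which they credit to Spohn, Radzvilas and Rothfus. They give a decision algorithm for finite games and explicit inequalities for two-player games in which one player has two actions. They also show that a distribution satisfying the indifference equations is an equilibrium if it Pareto dominates one. Theorem 6 extends this last result to compact games. Theorem 8 gives explicit inequalities for any number of agents, in a class of games with infinitely many actions.

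Individual rationality also appears in the folk theorems for programs and commitments (Tennenholtz 2004; Kalai et al. 2010) and in the theory of translucent players (Halpern and Pass 2018). In those models, reactions to deviations need not be conditionals of a common distribution. Strong equilibria and the α-core go back to Aumann (1959, 1961).

Several of my tools have precedents. Hart and Schmeidler (1989) and Nau and McCardle (1990) apply linear duality to correlated equilibria. Probabilities of rapidly decreasing orders are standard (Blume, Brandenburger and Dekel 1991). The slightly milder responses in Theorem 8 resemble the grounded programs of Oesterheld (2019). The moves in Appendix B follow the satisficing principle that only dissatisfied agents change their actions (Karandikar et al. 1998; Yongacoglu et al. 2024).

## 2 Preliminaries

1. Agents evaluate actions by conditional expected utility and share one belief about how their actions are related. I ask which such beliefs exist, and do not model how they are formed.
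2. All measures are Borel measures, and products carry the maximum metric. Inequalities between vectors are componentwise.
3. A function is *quasiconvex* if its value on any segment is at most the larger of its values at the endpoints. It is *quasiconcave* if its negative is quasiconvex. For utilities, both terms refer to the whole profile of actions.

## 3 Dependency equilibria in compact games

### 3.1 Example

The following game shows what condition (1) misses.

**Example 1** (game from Treutlein 2023, Example 66). Three types each choose a vector of contributions to the three utilities, from

$$\begin{aligned}
X_1&=\operatorname{conv}\{(5,0,5),(4,4,0),(3,3,6)\},\\
X_2&=\operatorname{conv}\{(0,5,5),(4,4,0),(3,3,6)\},\\
X_3&=\operatorname{conv}\{(0,0,5),(0,0,0)\}.
\end{aligned}$$

The payoff vector is $U(x)=x_1+x_2+x_3$.

Checking vertices gives $5\beta_{1,2}+4\beta_{1,3}\ge20$ and $5\beta_{2,1}+4\beta_{2,3}\ge20$ for every profile $\beta$. Each type can contribute 5 to itself, so (1) implies

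$$5U_1(z)+5U_2(z)+4U_3(z)\ge110.$$

Now suppose that types 1 and 2 cannot both gain by deviating jointly from $z$. Then $(z_1,z_2)$ maximizes $w_1U_1+w_2U_2$ for some nonzero $w\ge0$. Neither type puts weight on $(3,3,6)$. Weight on $(5,0,5)$ requires $w_1\ge4w_2$, and weight on $(0,5,5)$ requires $w_2\ge4w_1$. So at least one of the two plays $(4,4,0)$, and

$$5U_1(z)+5U_2(z)+4U_3(z)\le40+45+20=105.$$

Thus no core outcome satisfies (1). In contrast, $m=(5,5,5)$, and the results below show that every core outcome, such as the one with payoffs $(8,8,5)$, is a dependency equilibrium.

### 3.2 Formal setup

**Definition 2** (Compact game). A *compact game* consists of a finite set $T$ of agents, nonempty compact metric spaces $X_t$, and continuous utilities $U_t\colon X\to\mathbb R$, where $X=\prod_{t\in T}X_t$.

For $P\subseteq T$, write $X_P=\prod_{t\in P}X_t$, and let $-P$ denote $T\setminus P$. For a probability measure $s$ on $X$ and $B\subseteq X_P$, put

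$$s(B):=s(x_P\in B),\qquad EU_t(s;B):=\mathbb E_s[U_t\mid x_P\in B],\qquad v_t(s):=\mathbb E_s[U_t].$$

**Definition 3** (ECL Bayesian bargaining game; Treutlein 2023). The agents are types, each $X_t\subseteq\mathbb R^T$ is nonempty, compact and convex, and

$$U_t(x)=x_{t,t}+(n-1)\sum_{j\in T}p(j\mid t)\,x_{j,t}.$$

Here $n$ is the number of players, and $p(j\mid t)$ is the probability that a player of type $t$ assigns to another player having type $j$.

I call this an *ECL game* and write $U_t(x)=\sum_ju_{j,t}(x_j)$, with each $u_{j,t}$ linear. If $n\ge2$ and all $p(j\mid t)$ are positive, rescaling coordinates realizes any family of compact convex sets of contributions. So Example 1 is an ECL game.

### 3.3 Equilibrium concepts

The next definition is Treutlein's Definition 50, stated for any compact game.

**Definition 4** (Dependency equilibrium). A probability measure $s$ on $X$ is a *dependency equilibrium* if it is the weak limit of probability measures $s_r$ whose marginals on each $X_t$ have full support and which satisfy the following. For every $t$, every Borel set $A\subseteq X_t$ with $s(A)>0$, and every nonempty open $B\subseteq X_t$, both limits below exist and

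$$\lim_{r\to\infty}EU_t(s_r;A)\ \ge\ \lim_{r\to\infty}EU_t(s_r;B).$$

A profile $z$ is a dependency equilibrium if its Dirac measure $\delta_z$ is one.

**Definition 5** (Equalizing distribution, obstruction). A probability measure $s$ is *equalizing* if $EU_t(s;A)=v_t(s)$ for all $t$ and all Borel $A\subseteq X_t$ with $s(A)>0$.

An *obstruction* to $v\in\mathbb R^T$ is a family of functions $\lambda_t\colon X_t\to[0,\infty)$, each taking finitely many values and not all identically zero, such that for some $\varepsilon>0$,

$$\sum_{t\in T}\lambda_t(x_t)\bigl(U_t(x)-v_t-\varepsilon\bigr)\ \ge\ 0\qquad\text{for all }x\in X. \tag{3}$$

Every Dirac measure is equalizing.

### 3.4 Observations

**Theorem 6.** *Let $s$ be a probability measure on the profiles of a compact game, and let $v=v(s)$. The following are equivalent.*

*(i) $s$ is a dependency equilibrium.*

*(ii) $s$ is equalizing, and there are probability measures $s_r$ with full-support marginals such that $\limsup_rEU_t(s_r;B)\le v_t$ for all $t$ and all nonempty open $B\subseteq X_t$.*

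*(iii) $s$ is equalizing, and $v$ has no obstruction.*

*Proof.* See Appendix A. ∎

An obstruction to $v$ is also one to every $v'\le v$. So an equalizing distribution that weakly Pareto dominates a dependency equilibrium is itself a dependency equilibrium.

Treutlein's Theorem 51 also follows. Assume (1), and let $\lambda$ satisfy (3) for $v=U(z)$. Evaluating (3) at $\beta$ gives $\lambda_t(\beta_t)=0$ for all $t$. Evaluating it at $(a,\beta_{-t})$ then gives $\lambda_t(a)=0$ for every $a$.

Next, consider a finite Bayesian game with players $i$, type vectors $\tau$, prior $p$ and utilities $u_i(a,\tau)$. Only type vectors with $p(\tau)>0$ matter. In Treutlein's Definition 34, there is one distribution $s_r(\cdot\mid\tau)$ over action vectors for each $\tau$. Player $i$ of type $\tau_i$ values an action $b$ at

$$\lim_{r\to\infty}\sum_{\tau_{-i}}p(\tau_{-i}\mid\tau_i)\,\mathbb E_{s_r(\cdot\mid\tau)}[u_i(a,\tau)\mid a_i=b],$$

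where the conditioning events must have positive probability. A pure strategy profile $z$ prescribes the actions $z(\tau)=(z_i(\tau_i))_i$. It is a dependency equilibrium if one can choose $s_r(\cdot\mid\tau)\to\delta_{z(\tau)}$ so that every prescribed action has maximal value.

**Corollary 7.** *A pure strategy profile $z$ of a finite Bayesian game is a dependency equilibrium if and only if there are numbers $w_i(b,\tau)$ such that:*

*(a) $w_i(z_i(\tau_i),\tau)=u_i(z(\tau),\tau)$ for all $i,\tau$;*

*(b) $\sum_{\tau_{-i}}p(\tau_{-i}\mid\tau_i)\bigl(w_i(b,\tau)-u_i(z(\tau),\tau)\bigr)\le0$ for all $i,\tau_i,b$;*

*(c) for each $\tau$, the zero vector has no obstruction in the finite game with utilities $u_i(a,\tau)-w_i(a_i,\tau)$.*

*Proof.* Let $z$ be a dependency equilibrium. Pass to a subsequence along which each $\mathbb E_{s_r(\cdot\mid\tau)}[u_i(a,\tau)\mid a_i=b]$ converges, and call the limit $w_i(b,\tau)$. Then (a) and (b) hold. In the game in (c), all conditional utilities tend to zero, so (ii)⇒(iii) in Theorem 6 gives (c).

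Conversely, by (a), (c) and Theorem 6, each $z(\tau)$ is a dependency equilibrium with payoff zero of the game in (c). Let $s_r(\cdot\mid\tau)$ be its supporting sequence. The limiting conditional expectation of $u_i$ given $a_i=b$ is at most $w_i(b,\tau)$, with equality for the prescribed action. By (b), that action has maximal value. ∎

## 4 The exact folk theorem

### 4.1 Maximin payoffs

I now show that, under convexity assumptions, obstructions exist only for the obvious reason. The idea is to answer a deviation of a given size by a punishment of slightly smaller size. A chain of such responses returns to the compromise in finitely many steps.

**Theorem 8.** *Let each $X_t$ be a nonempty compact convex subset of a Euclidean space, and let each $U_t$ be continuous and quasiconvex on $X$. Define $m$ as in (2).*

*(a) A profile $z$ is a dependency equilibrium if and only if $U(z)\ge m$.*

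*(b) If the $U_t$ are convex, a probability measure $s$ is a dependency equilibrium if and only if it is equalizing and $v(s)\ge m$.*

*Proof.* In (a), let $v=U(z)$. In (b), let $v=v(s)$ and let $z$ be the barycenter of $s$. In both cases $U(z)\le v$, using Jensen's inequality for (b). By Theorem 6, it suffices to show that $v$ has no obstruction if and only if $v\ge m$.

Suppose $v_t<m_t$. Let $\lambda_t$ be the indicator of one maximin action of $t$, and let the other weights vanish. This is an obstruction with $\varepsilon=m_t-v_t$.

Now suppose $v\ge m$, and let $\lambda\ge0$ satisfy (3) for some $\varepsilon>0$. Choose an integer $r$ so that each $U_t$ changes by less than $\varepsilon$ over distances of at most $\operatorname{diam}(X)/r$. Define

$$X_t^k:=z_t+\tfrac kr(X_t-z_t)\subseteq X_t,\qquad k=0,\dots,r.$$

I show by induction on $k$ that every $\lambda_t$ vanishes on $X_t^k$.

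At $x=z$, all the brackets in (3) are negative. So $\lambda_t(z_t)=0$ for all $t$, which is the case $k=0$.

Let $k\ge1$ and $a=z_t+\frac kr(y_t-z_t)$ with $y_t\in X_t$. By the definition of $m_t$, we can complete $y_t$ to a profile $y$ with $U_t(y)\le m_t\le v_t$. Quasiconvexity gives

$$U_t\bigl(z+\tfrac kr(y-z)\bigr)\le v_t.$$

Define $x$ by $x_t=a$ and $x_j=z_j+\frac{k-1}r(y_j-z_j)$ for $j\ne t$. This profile is within $\operatorname{diam}(X)/r$ of the previous one, so $U_t(x)<v_t+\varepsilon$. By induction, $\lambda_j(x_j)=0$ for $j\ne t$. Hence (3) forces $\lambda_t(a)=0$.

Since $X_t^r=X_t$, all the weights vanish, and there is no obstruction. ∎

**Corollary 9.** *In an ECL game, the dependency equilibria are exactly the equalizing distributions $s$ with*

$$v_t(s)\ \ge\ m_t=\max_{X_t}u_{t,t}+\sum_{j\ne t}\min_{X_j}u_{j,t}\qquad\text{for all }t.$$

*Their payoff vectors form the compact convex set $\{v\in U(X):v\ge m\}$.*

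*Proof.* The utilities are linear, so Theorem 8(b) applies, and separability gives the formula for $m_t$. Every $v(s)$ is the payoff of the barycenter of $s$. Conversely, every feasible $v\ge m$ is attained by a Dirac measure. ∎

In particular, a bargaining solution that is individually rational relative to any disagreement point $d\ge m$ gives a dependency equilibrium. The proof does not use that the beliefs $p(\cdot\mid t)$ come from a common prior.

Theorem 8(a) also reaches beyond separability. A continuous increasing function of a linear total is quasiconvex, and so is a ratio of affine functions with positive denominator. When the number of players of each type is known, these forms can express diminishing returns to one good across the multiverse, and average welfare. Treutlein names both as values that separability excludes.

### 4.2 The role of the assumptions

In an ECL game with two types, each can minimize its contribution to the other. Taking this profile as $\beta$ turns (1) into (2). With three types the gap can be large.

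**Example 10.** Let $T=\mathbb Z/3\mathbb Z$, $X_t=[0,1]$ and

$$U_t(x)=x_t-2x_{t+1}+2x_{t-1}.$$

This is an ECL game whose sets of contributions are segments. Summing (1) over $t$ gives $\sum_tz_t\ge3$, so only $z=(1,1,1)$ satisfies it. On the other hand, $m_t=-1$, so every profile in $[0,\frac12]^3$ is a dependency equilibrium.

Now restrict the actions to $\{0,1\}$. The maximin payoffs are still $-1$. But $\sum_tx_t(U_t(x)-1)=0$ at every profile, so $\lambda_t(x_t)=x_t$ is an obstruction to the zero vector. The profile $(0,0,0)$ is no longer a dependency equilibrium. Thus convexity of the action sets cannot be dropped.

**Example 11.** On the same cube $[0,1]^3$, let

$$U_t(x)=x_t(1-x_{t+1}+x_{t+1}x_{t-1})-\tfrac1{10}x_{t+1}.$$

This is the mixed extension of a finite game. Setting $x_{t+1}=1$ and $x_{t-1}=0$ shows that $m_t\le-\frac1{10}<U_t(0)=0$.

Call $t$ *high* if $x_t\ge\frac12$. We always have $U_t\ge-\frac1{10}$. If $t$ is high and $t+1$ is not, then $U_t\ge\frac15$. If all three are high, then $U_t\ge\frac3{20}$. So whenever there are high agents, their average utility is at least $\frac1{20}$.

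The indicators of being high therefore form an obstruction, and $(0,0,0)$ is not a dependency equilibrium. Thus quasiconvexity cannot be replaced by multilinearity.

## 5 Coalitional stability

### 5.1 Strong dependency equilibria

A dependency equilibrium only constrains what each agent infers from its own action. A coalition can also ask what its joint action would reveal about everyone else. The following definition requires one sequence of beliefs to deter all coalitions. To allow restrictions on what outsiders are expected to do, fix nonempty compact sets $C_t\subseteq X_t$ and write $C=\prod_tC_t$.

**Definition 12** (Strong dependency equilibrium). A profile $z$ is a *strong dependency equilibrium with responses in $C$* if there are probability measures $s_r$ with full support on $X$, converging weakly to $\delta_z$, such that for all nonempty $P\subseteq T$ and all nonempty open $B\subseteq X_P$,

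$$\limsup_{r\to\infty}\ \min_{t\in P}\bigl(EU_t(s_r;B)-U_t(z)\bigr)\le0 \tag{4}$$

and

$$s_r(x_{-P}\in C_{-P}\mid x_P\in B)\to1. \tag{5}$$

If $C=X$, condition (5) is vacuous, and I call $z$ a *strong dependency equilibrium*.

Unlike Definition 4, this definition uses an upper limit. Taking $P=\{t\}$ gives condition (ii) of Theorem 6, so every such $z$ is still a dependency equilibrium in the sense of Definition 4.

**Definition 13** ($C$-core). A profile $z$ is in the *$C$-core* if, for every nonempty $P\subseteq T$ and every $x_P\in X_P$, there are $y\in C_{-P}$ and $t\in P$ with $U_t(x_P,y)\le U_t(z)$. For $C=X$, this is the *α-core*.

In the core, the responses to different deviations are unrelated. Connectedness is enough to obtain responses that are conditionals of a single belief.

**Theorem 14.** *In a compact game, suppose that each $C_t$ is connected, and let $z\in C$. Then $z$ is a strong dependency equilibrium with responses in $C$ if and only if it is in the $C$-core. In particular, if the action sets are connected, the strong dependency equilibria are exactly the profiles in the α-core.*

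*Proof.* See Appendix B. ∎

**Example 15.** Connectedness cannot be dropped. Let two agents have actions $\{0,+,-\}$. The profile $(0,0)$ pays both zero. If exactly one agent leaves $0$, it gets $1$ and the other gets $-1$. If both leave, they play matching pennies, with payoff $2$ for the winner and $-1$ for the loser.

Every action can yield $-1$, and no profile gives both agents positive utility. So $(0,0)$ is in the α-core. But $\lambda_t=\mathbf 1[x_t\ne0]$ is an obstruction with $\varepsilon=\frac12$, so $(0,0)$ is not even a dependency equilibrium.

### 5.2 Existence without threats

Treutlein excludes threats by assuming that outsiders take only actions that are Pareto optimal for some coalition they belong to. In an ECL game, put

$$L_P(x_P):=\Bigl(\sum_{j\in P}u_{j,t}(x_j)\Bigr)_{t\in P},$$

and let $E_P\subseteq X_P$ be the set of joint actions that are Pareto optimal for $L_P$. Define

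$$C_j^*:=\operatorname{cl}\bigcup_{P\ni j}\{x_j:x_P\in E_P\},\qquad A_{j,t}:=\min_{C_j^*}u_{j,t}.$$

For $t\in P$, separability gives

$$\min_{y\in C^*_{-P}}U_t(x_P,y)=L_P(x_P)_t+\sum_{j\notin P}A_{j,t}. \tag{6}$$

Hence $z$ is in the $C^*$-core exactly when $U(z)$ is in what Treutlein calls the *$A$-core*, with types in the role of players. His Theorem 65 says that this core is nonempty.

I use two published results.

- The Pareto frontier of a nonempty compact convex subset of a Euclidean space is connected (Naccache 1978).
- The α-core is nonempty if the action sets are nonempty compact convex subsets of Euclidean spaces and the utilities are continuous and quasiconcave (Scarf 1971).

By Theorem 14, every game of the second kind has a strong dependency equilibrium. For ECL games, threats can be excluded as well.

**Corollary 16.** *In an ECL game, a profile $z\in C^*$ is a strong dependency equilibrium with responses in $C^*$ if and only if $U(z)$ is in the $A$-core. A Pareto optimal equilibrium of this kind always exists.*

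*Proof.* The map $L_P$ is closed and has convex fibers, and the Pareto frontier of its image is connected. So the preimage $E_P$ of that frontier is connected.

For $j\in P$, maximize the coordinates of $L_P$ lexicographically, beginning with coordinate $j$. The result is a point of $E_P$ whose $j$-th component lies in $\arg\max u_{j,j}=E_{\{j\}}$. Thus every set in the union defining $C_j^*$ is connected and meets $E_{\{j\}}$. It follows that $C_j^*$ is connected, and Theorem 14 gives the equivalence.

For existence, I rederive the nonemptiness of the $A$-core. Let $z'$ be in the α-core of the game with action sets $\operatorname{conv}C_j^*$. Given $P$ and $x_P\in X_P$, choose $x'_P\in E_P\subseteq C_P^*$ with $L_P(x'_P)\ge L_P(x_P)$. A linear function has the same minimum on $C_j^*$ as on its convex hull. So for some $t\in P$,

$$L_P(x_P)_t+\sum_{j\notin P}A_{j,t}\ \le\ L_P(x'_P)_t+\sum_{j\notin P}A_{j,t}\ \le\ U_t(z').$$

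Choose $z\in E_T\subseteq C^*$ with $U(z)\ge U(z')$. It is Pareto optimal, and by (6) it is in the $C^*$-core. ∎

## 6 Conclusion and future work

In the Bayesian bargaining model of ECL, the consistency of evidential beliefs restricts feasible payoffs only through the maximin bounds. If the beliefs must also deter coalitions, the α-core remains. If outsiders are in addition expected not to use threats, the Pareto optimal outcomes that remain are those in Treutlein's $A$-core. Three questions are left open here.

- Which outcomes survive if only coalitions of bounded size can deviate?
- Do the characterizations extend to a continuum of types?
- The beliefs constructed here assign very different orders of probability to different deviations. Which of them could arise from actual similarity between decision procedures?

## A Proof of Theorem 6

In both appendices, $K:=\max_{t,x}|U_t(x)|$, and $\omega$ is a fixed probability measure with full support on $X$.

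**(i)⇒(ii).** Let $(s_r)$ be as in Definition 4. Weak convergence gives $EU_t(s_r;X_t)\to v_t$, so taking $A=X_t$ yields the inequality in (ii).

Let $B\subseteq X_t$ be open, with $s(B)>0$ and $s(\partial B)=0$. Weak convergence gives $EU_t(s_r;B)\to EU_t(s;B)$. Applying Definition 4 to the pairs $(X_t,B)$ and $(B,X_t)$ shows that $EU_t(s;B)=v_t$. Hence the signed measure

$$A\mapsto\int\mathbf 1_A(x_t)\,(U_t(x)-v_t)\,ds(x)$$

vanishes on all open sets with $s$-null boundary. These sets are closed under finite intersections, and they include $X_t$ and a countable base of balls. By the π–λ theorem, the signed measure is zero. So $s$ is equalizing.

**(ii)⇒(iii).** Suppose that $\lambda$ is an obstruction, with constant $\varepsilon$. Choose $\delta>0$ so that each $U_t$ changes by at most $\varepsilon/2$ over distances below $\delta$, and put

$$\tilde\lambda_t(a):=\max\{\lambda_t(b):d(a,b)<\delta\}.$$

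For every $x$ there is a $y$ with $d(x,y)<\delta$ and $\lambda_t(y_t)=\tilde\lambda_t(x_t)$ for all $t$. Applying (3) at $y$ gives

$$\sum_t\tilde\lambda_t(x_t)\bigl(U_t(x)-v_t-\varepsilon/2\bigr)\ge0.$$

Each $\tilde\lambda_t$ takes finitely many values and has open superlevel sets. So it is a finite sum $\sum_kc_{t,k}\mathbf 1_{B_{t,k}}$, with $c_{t,k}>0$ and $B_{t,k}$ nonempty and open. At least one of these sums is nonempty. Integrating against $s_r$ yields

$$\sum_{t,k}c_{t,k}\,s_r(B_{t,k})\bigl(EU_t(s_r;B_{t,k})-v_t-\varepsilon/2\bigr)\ge0.$$

By (ii), every term is negative for large $r$, a contradiction.

**(iii)⇒(i).** Fix a point $z$ in the support of $s$, and put $f_t(a):=U_t(a,z_{-t})$.

*Step 1: a belief on a grid.* Fix $r$. Choose $\delta\in(0,1/r]$ so that each $U_t$ changes by at most $1/(2r)$ over distances of at most $\delta$. Choose finite sets $G_t\subseteq X_t$ and maps $g_t\colon X_t\to G_t$ that fix $G_t$ and move points by at most $\delta$. Consider the matrix

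$$M_{(t,a),y}:=\mathbf 1[y_t=a]\,\bigl(U_t(y)-v_t-1/r\bigr),$$

with rows indexed by $t\in T$ and $a\in G_t$, and columns by $y\in\prod_tG_t$.

Suppose that a probability vector $q$ on the rows had $q^\top M\ge0$. Then $\lambda_t(x_t):=q(t,g_t(x_t))$ would be an obstruction with $\varepsilon=1/(2r)$. So there is no such $q$. By the minimax theorem, there is a probability vector $\mu$ on the columns such that every entry of $M\mu$ is negative. Thus, for all $t$ and $a\in G_t$,

$$\mu(x_t=a)>0\qquad\text{and}\qquad EU_t(\mu;\{a\})<v_t+1/r.$$

*Step 2: making the limits exist.* For each pair $(t,a)$ with $a\in G_t\setminus\{z_t\}$, I add mass at the profile $(a,z_{-t})$. Among the events $\{x_j=b\}$ with $b\ne z_j$, this affects only $\{x_t=a\}$.

First treat the pairs with $f_t(a)>v_t$. If the conditional utility of $a$ is below $v_t$, add the mass that raises it to $v_t$. Otherwise add nothing. Each of these conditional utilities now lies in $[v_t,v_t+1/r]$.

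Then treat the remaining pairs in decreasing order of $f_t(a)$. For each, add $r$ times the total mass present at that moment. Normalize the result to a probability measure $\mu_r$.

Let $B\subseteq X_t$ be open, with $z_t\notin B$ and $B\cap G_t\ne\emptyset$. If $f_t>v_t$ on $B\cap G_t$, then $EU_t(\mu_r;B)\in[v_t,v_t+1/r]$. Otherwise, the last action of $B\cap G_t$ to be treated minimizes $f_t$ on that set. The atom added for it carries at least a fraction $r/(r+1)$ of $\mu_r(B)$. In both cases,

$$\Bigl|EU_t(\mu_r;B)-\min\bigl\{v_t,\ \min_{B\cap G_t}f_t\bigr\}\Bigr|\le\frac{2K+1}r.$$

The grids are $1/r$-dense and $f_t$ is continuous. So every nonempty open $B$ meets $G_t$ for large $r$, and if $z_t\notin B$, then

$$\lim_{r\to\infty}EU_t(\mu_r;B)=\min\{v_t,\ \inf_Bf_t\}\le v_t. \tag{7}$$

*Step 3: the supporting sequence.* Let $c_r>0$ be the smallest mass of an atom of $\mu_r$, and let $s_r$ be the normalization of

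$$s+r^{-1}\mu_r+r^{-2}c_r\,\omega.$$

These measures have full support and converge to $s$ in total variation. If $s(A)>0$, then $EU_t(s_r;A)\to EU_t(s;A)=v_t$, because $s$ is equalizing. This also covers open sets of positive $s$-measure.

Finally, let $B\subseteq X_t$ be nonempty and open with $s(B)=0$. Then $z_t\notin B$, since $z$ is in the support of $s$. For large $r$ we have $\mu_r(B)\ge c_r$, so $\omega$ contributes at most a fraction $1/r$ of $s_r(B)$. Hence $EU_t(s_r;B)$ converges to the limit in (7). This verifies Definition 4. ∎

## B Proof of Theorem 14

Write $v=U(z)$. Given $\varepsilon>0$, call an agent $t$ *free* at $x$ if $U_t(x)<v_t+\varepsilon$. This is an open condition on $x$. A *move* from $x$ to $y$ may change the actions of any agents who are free at $x$, provided that each new action $y_t$ lies in $C_t$. All other actions stay fixed.

**Lemma 17.** *Suppose that the $C_t$ are connected and that $z\in C$ is in the $C$-core. For every $\varepsilon>0$, finitely many moves lead from any profile to $z$.*

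*Proof.* Put $Q(x):=\{t:x_t\in C_t\}$. Moves can only enlarge this set. From the given profile, first move to a reachable profile $x^0$ for which $Q:=Q(x^0)$ is maximal. No agent outside $Q$ is free at any profile reachable from $x^0$, since it could then enlarge $Q$. So all these profiles lie in $Y:=C_Q\times\{x^0_{-Q}\}$.

Let $R\subseteq Y$ be the closure of the set of profiles reachable from $x^0$. Since being free is an open condition, approximating by reachable profiles shows that

$$t\text{ free at }y\in R\quad\Longrightarrow\quad t\in Q\ \text{ and }\ (a,y_{-t})\in R\text{ for all }a\in C_t. \tag{8}$$

A *box* is a product of relatively open subsets of the factors of $Y$. Say that $R$ *ignores* $t$ on a box if any two points of the box that differ only in coordinate $t$ are both in $R$ or both outside it. For $y\in R$, let $D(y)$ be the set of $t\in Q$ that $R$ ignores on some box containing $y$. These sets have three properties.

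(a) *If $t$ is free at $y\in R$, then $t\in D(y)$.* Take a box around $y$ on which $t$ is free, and apply (8).

(b) *Every $y\in R$ lies in a box $V$ such that $D(y')\supseteq D(y)$ for all $y'\in V\cap R$.* Intersect the boxes for the members of $D(y)$. Changing one coordinate at a time shows that membership in $R$ on $V$ is independent of all the coordinates in $D(y)$ jointly.

(c) *If $y'\in V$ agrees with $y$ outside $D(y)$, then $y'\in R$ and $D(y')=D(y)$.* The first claim follows from the independence just noted. For the second, suppose that $R$ ignores some $j\in Q\setminus D(y)$ on a box $V'\subseteq V$ around $y'$. Form the box $V''$ with factors $V_t$ for $t\in D(y)$ and $V'_t$ for the other $t$. It contains $y$. Overwriting the $D(y)$-coordinates of a point of $V''$ with those of $y'$ preserves membership in $R$ and gives a point of $V'$. So $R$ ignores $j$ on $V''$, contradicting $j\notin D(y)$.

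Now choose $y^*\in R$ so that $D:=D(y^*)$ has as few elements as possible. Define

$$Z:=C_D\times\{y^*_{-D}\},\qquad Z':=\{y\in Z\cap R:D(y)=D\}.$$

The set $Z'$ contains $y^*$, and it is open in $Z$ by (c). It is also closed. Indeed, a limit $y$ of points of $Z'$ lies in $R$ and satisfies $D(y)\subseteq D$ by (b), so $D(y)=D$ by minimality. Since $Z$ is connected, $Z'=Z$.

Suppose that $P:=T\setminus D$ is nonempty. The core condition for $P$ and $y^*_P$ gives a point $y\in Z$ at which some $t\in P$ is free. By (a), $t\in D(y)=D$, a contradiction.

Hence $D=T$, and $R$ contains $Z=C$. So there are reachable profiles arbitrarily close to $z$. Everyone is free near $z$, and one more move leads to $z$. ∎

*Proof of Theorem 14.* Suppose first that $z$ is not in the $C$-core. Then there are $P$ and $x_P$ such that $U_t>v_t$ on $\{x_P\}\times C_{-P}$ for all $t\in P$. By compactness and continuity, there are $\eta>0$ and an open ball $B$ around $x_P$ such that $U_t\ge v_t+\eta$ on $B\times C_{-P}$ for all $t\in P$. Any sequence satisfying (5) then has $\liminf_rEU_t(s_r;B)\ge v_t+\eta$ for all $t\in P$. This violates (4).

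Conversely, let $z$ be in the $C$-core. Fix $r\ge2$ and take $\varepsilon=1/r$. Let $\ell(x)$ be the least number of moves from $x$ to $z$, which is finite by Lemma 17. Give each profile the *rank*

$$\bigl(|T\setminus Q(x)|,\ \ell(x)\bigr),$$

ordered lexicographically. Only $z$ has rank $(0,0)$. Each of the following operations strictly lowers the rank:

1. For $x\ne z$, make the first move of a fixed shortest path from $x$ to $z$.
2. For $j\notin Q(x)$, replace $x_j$ by $z_j$.

Start with a finite $1/r$-dense subset of $X$ and close it under these operations. Each profile has finitely many images and the ranks are well ordered, so the resulting set is finite by König's lemma. List it by nondecreasing rank as $x^0=z,x^1,\dots,x^N$. Let $s_r$ be the normalization of

$$\sum_{k=0}^Nr^{-k}\delta_{x^k}+r^{-N-1}\omega.$$

This measure has full support. Conditional on any event that meets the list, the first listed profile in the event has probability at least $1-1/r$. In particular, $s_r\to\delta_z$.

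Fix a nonempty $P\subseteq T$ and a nonempty open $B\subseteq X_P$. For large $r$, the list meets $B\times X_{-P}$. Let $x$ be its first member in that event.

Every $j\notin P$ has $x_j\in C_j$. Otherwise, the second operation would give an earlier member of the same event. This proves (5).

Some $t\in P$ is free at $x$. This is clear if $x=z$. If $x\ne z$, the first operation gives an earlier profile, which must lie outside the event. That move therefore changes the action of a member of $P$, who must be free at $x$. Consequently,

$$\min_{t\in P}\bigl(EU_t(s_r;B)-v_t\bigr)\le\frac{1+2K}r,$$

which proves (4). ∎
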